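# Almost everywhere convergence of differentiated Runge-Kutta methods of order at least two: the sharp dimension-independent smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how much smoothness is needed when Automatic Differentiation (AD) is applied to an explicit Runge-Kutta discretization of a control system. We consider schemes of order at least two on uniform grids, a $C^2$ terminal cost, and a fixed $C^2$ control that is interpolated to second order. The right-hand side is Lipschitz continuous, and its Jacobian lies locally in the Sobolev space $H^\sigma$, $0<\sigma<1$. We prove that the discrete sensitivities and adjoints converge for almost every initial value and constant shift of the control if $\sigma\ge(\sqrt{17}-3)/4=0.2807\ldots$ For each smaller $\sigma$, we construct a problem, of dimension depending on $\sigma$, on which convergence fails almost everywhere in an open set of data. Above the threshold, the supremum of the orders that hold almost everywhere in all dimensions is $\min\{\sigma,\sigma^2+3\sigma/2-1/2\}$.

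**Keywords** Optimal control · Automatic differentiation · Lipschitz right-hand side · Almost everywhere convergence · Lower bounds

## 1 Introduction

Gradient-based methods for optimal control need derivatives of the solution of an ordinary differential equation. Often the equation is integrated by an explicit Runge-Kutta scheme, and the resulting program is handed to an AD tool. The tool returns exact derivatives of the numerical solution. One then has to ask whether they tend to the derivatives of the exact solution as the step size $h$ tends to zero.

For smooth problems the answer is known. Walther [16] showed for a fixed interpolated control that the forward mode retains the order $\nu\le4$ of the scheme, and that the reverse mode does so if the weights are positive. Discrete adjoints of arbitrary order are treated by Sandu [12] and Sanz-Serna [13]. The additional order conditions of Hager [4] concern discrete optimal solutions and play no role for a fixed control. Right-hand sides that are not differentiable are left open in [16].

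For discontinuous right-hand sides, Stewart and Anitescu [15] showed that the discrete derivatives can remain wrong however small $h$ is. For large classes of continuous nonsmooth operations, AD of a fixed program is correct almost everywhere, see Bolte and Pauwels [1] and Lee et al. [7]. Marx and Pauwels [9] developed a corresponding calculus for exact flows. These results suggest that for a Lipschitz right-hand side the limit $h\to0$ should be studied for almost all data.

If the differential equation is a mere quadrature, this is a classical question about shifted Riemann sums. They converge almost everywhere along nested grids (Jessen [6]). Along the sequence of all uniform grids they may diverge for a bounded integrand (Rudin [10]), but any positive Sobolev smoothness restores convergence (Marcinkiewicz and Salem [8]).

We show that differential equations behave differently. Let the right-hand side $f$ be Lipschitz with $f'\in H^\sigma_{\rm loc}$, $0<\sigma<1$, and put

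$$\rho(\sigma)=\min\Big\{\sigma,\ \sigma^2+\frac32\sigma-\frac12\Big\},\qquad \sigma^*=\frac{\sqrt{17}-3}{4},\tag{1}$$

so that $\rho(\sigma^*)=0$. Fix a scheme and an interpolation of order at least two, and use uniform grids. Under the assumptions of Sections 2 and 3, AD converges almost everywhere for all such problems in all dimensions if and only if $\sigma\ge\sigma^*$. In that case $\rho(\sigma)$ is the supremum of the orders that can be guaranteed. The exponent does not improve with the order of the scheme.

The quadratic expression has the following origin. The numerical trajectories with $N$ steps, $M\le N<2M$, can be displaced from the exact one by about $\delta=M^{-3/2-\sigma}$ in independent directions. One of them will then run through a set of density $1/M$ that the exact trajectory misses. In high dimension, this set may consist of tubes of width almost $\delta$. Changing $f'$ by a fixed amount on the tubes costs $M^{-1/2}\delta^{-\sigma}$ in $H^\sigma$, and this tends to zero precisely for $\sigma<\sigma^*$. Divergence caused by small translations is familiar from Bourgain [2], covering by random translates from Stein [14], and Sobolev thresholds along sequences from Dimou and Seeger [3]. Here the translations are produced by the same function $f$ that they act on, so $\sigma$ enters twice.

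Section 2 introduces the continuous problem. Section 3 describes the discretization and splits the error of AD into two parts. The convergence result is proved in Section 4, and the matching examples are constructed in Section 5. Section 6 contains conclusions.

## 2 The continuous problem and its derivatives

We consider the cost $\varphi(y(1))$, where

$$\frac{dy}{dt}(t)=f(y(t),u(t)+v),\qquad y(0)=y^0.\tag{2}$$

Here $y(t)\in\mathbb R^n$ is the state, $u(t)\in\mathbb R^m$ is a fixed control, and $v\in\mathbb R^m$ is a constant shift. We call $\zeta=(y^0,v)\in\mathbb R^D$, $D=n+m$, the *data*. "Almost everywhere" refers to Lebesgue measure for $\zeta$.

We say that the problem is *of class $\sigma$*, where $0<\sigma<1$, if the following conditions hold:

- $f:\mathbb R^D\to\mathbb R^n$ is globally Lipschitz continuous and $f'\in H^\sigma_{\rm loc}(\mathbb R^D)$;
- $\varphi$ and $u$ are twice continuously differentiable;
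- the direction $d:[0,1]\to\mathbb R^m$ in which the control is varied is Lipschitz continuous.

Let $G=(f_y,f_u)$ be a bounded Borel function that equals $f'$ wherever $f'$ exists. We extend $u$ to a $C^2$ function on $I=[-1,2]$ and write

$$z(t,\zeta)=(y(t),u(t)+v),\qquad F(t,\zeta)=f(z(t,\zeta)),\qquad t\in I.$$

The sensitivity $\eta$ and the adjoint $\lambda$ solve

$$\begin{aligned}\frac{d\eta}{dt}&=f_y(z)\eta+f_u(z)d,&\eta(0)&=0,\\ -\frac{d\lambda}{dt}&=f_y(z)^T\lambda,&\lambda(1)&=\nabla\varphi(y(1)).\end{aligned}\tag{3}$$

By Gronwall's lemma, the maps $z(t,\cdot)$ are bi-Lipschitz uniformly in $t\in I$. Hence, for almost every $\zeta$, the function $f$ is differentiable at $z(t,\zeta)$ for almost every $t$. For these data, (3) does not depend on the choice of $G$.

## 3 The discrete problem and its derivatives

Let an explicit scheme with $s$ stages have coefficients $a_{jl}$, $b_j$ and $c_j=\sum_l a_{jl}$. In Sections 3 and 4 we assume that its order is at least two, that is, $\sum b_j=1$ and $\sum b_jc_j=1/2$. The weights may have either sign. We set $h=1/N$, $t_i=ih$ and $t_{ij}=t_i+c_jh$.

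The stage values $u_{ij}$ and $d_{ij}$ of $u$ and $d$ come from an interpolation that is linear in the data, reproduces constants, and satisfies

$$u_{ij}=u(t_{ij})+\mathcal O(h^2),\qquad d_{ij}=d(t_i)+\mathcal O(h).\tag{4}$$

This covers the piecewise linear interpolation of [16] and its cubic spline interpolation with the end slopes of $u$. The integration and the two modes of AD read as follows.

**Algorithm 1: State integration with forward and reverse differentiation**

Start from $y_0=y^0$ and $\dot y_0=0$. For $i=0,\dots,N-1$ and $j=1,\dots,s$, compute

$$\begin{aligned}Z_{ij}&=\Big(y_i+h\sum_{l<j}a_{jl}f(Z_{il}),\ u_{ij}+v\Big),& y_{i+1}&=y_i+h\sum_jb_jf(Z_{ij}),\\ \dot Z_{ij}&=\Big(\dot y_i+h\sum_{l<j}a_{jl}G(Z_{il})\dot Z_{il},\ d_{ij}\Big),&\dot y_{i+1}&=\dot y_i+h\sum_jb_jG(Z_{ij})\dot Z_{ij}.\end{aligned}$$

Then set $\bar y_N=\nabla\varphi(y_N)$ and $\bar y_i=(\partial y_{i+1}/\partial y_i)^T\bar y_{i+1}$ for $i=N-1,\dots,0$.

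The errors of the two modes are

$$e_N^{\rm f}=\max_i|\dot y_i-\eta(t_i)|,\qquad e_N^{\rm r}=\max_i|\bar y_i-\lambda(t_i)|,\qquad e_N=e_N^{\rm f}+e_N^{\rm r}.$$

Throughout, $N$ is sufficiently large. Each map $\zeta\mapsto Z_{ij}$ is a composition of at most $N+1$ perturbations of the identity, and each perturbation has Lipschitz constant $\mathcal O(h)$. So these maps are uniformly bi-Lipschitz. For $Z=Z_{ij}$, for $Z=z(t,\cdot)$, and for every Borel function $g\ge0$, it follows that

$$\int g(Z(\zeta))\,d\zeta\le C\int g(a)\,da.\tag{5}$$

In particular, for almost every $\zeta$, all stages on all grids are points where $f$ is differentiable. Algorithm 1 then returns the true derivatives of the numerical solution.

For the convergence analysis it suffices to consider data in a fixed unit cube $\Omega$. The corresponding exact and numerical trajectories stay in a bounded set. After multiplying $f$ by a smooth cutoff, we may therefore assume that $f$ has compact support and $G\in H^\sigma(\mathbb R^D)$. Constants $C$ do not depend on $N$ or on $\zeta\in\Omega$.

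For a function $g$ of time, define the seminorm

$$Q_N[g]=\max_{0\le k\le N}\Big|h\sum_{i<k}\sum_jb_jg(t_{ij})-\int_0^{t_k}g(t)\,dt\Big|.$$

We also need the following functions of $\zeta$:

$$E_N=Q_N[F(\cdot,\zeta)],\qquad \delta_N=\max_{i,j}|Z_{ij}-z(t_{ij})|,\qquad R_N=h\sum_{i,j}|G(Z_{ij})-G(z(t_{ij}))|.$$

**Lemma 3.1 (Splitting of the error).** *One has $E_N\le Ch$ and*

$$\delta_N\le C(E_N+h^2),\tag{6}$$

$$e_N\le C\big(h+Q_N[G\circ z]+R_N\big).\tag{7}$$

**Proof:** The first bound holds because $F$ is Lipschitz in $t$. Put $\varepsilon_i=|y_i-y(t_i)|$. We have $|Z_{il}-z(t_i)|\le C(\varepsilon_i+h)$ and

$$y(t_{ij})=y(t_i)+h\sum_la_{jl}f(z(t_i))+\mathcal O(h^2).$$

With (4), this gives $|Z_{ij}-z(t_{ij})|\le C(\varepsilon_i+h^2)$. Summing the steps yields

$$\varepsilon_k\le E_N+Ch\sum_{i<k}(\varepsilon_i+h^2).$$

Gronwall's lemma gives $\varepsilon_k\le C(E_N+h^2)$, and (6) follows.

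Now let

$$\Delta_i=h\sum_jb_jG(Z_{ij})-\int_{t_i}^{t_{i+1}}G(z(t))\,dt.$$

Every sum of consecutive $\Delta_i$ is bounded by $2Q_N[G\circ z]+CR_N$. Since $G$ is bounded, $\eta$ is Lipschitz and $\dot Z_{ij}=(\dot y_i,d(t_i))+\mathcal O(h)$. Therefore

$$\dot y_{i+1}-\eta(t_{i+1})=(\mathrm{Id}+\mathcal O(h))(\dot y_i-\eta(t_i))+\Delta_i\begin{pmatrix}\eta(t_i)\\ d(t_i)\end{pmatrix}+\mathcal O(h^2).$$

We sum over $i<k$. Because $\eta$ and $d$ are Lipschitz, summation by parts bounds the contribution of the $\Delta_i$ by $C(Q_N[G\circ z]+R_N)$. Gronwall's lemma proves (7) for $e_N^{\rm f}$.

If $\Delta_i^y$ denotes the first $n$ columns of $\Delta_i$, we have in the same way

$$\bar y_i-\lambda(t_i)=(\mathrm{Id}+\mathcal O(h))(\bar y_{i+1}-\lambda(t_{i+1}))+(\Delta_i^y)^T\lambda(t_{i+1})+\mathcal O(h^2).$$

The terminal error is $\mathcal O(\varepsilon_N)=\mathcal O(h)$. The same argument, run backwards, bounds $e_N^{\rm r}$. □

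## 4 Convergence of the forward and reverse mode

We estimate all grids of comparable size together. Let $M$ be a large power of two, and write $N\sim M$ for $M\le N<2M$. The notation $X\lesssim Y$ means that $X\le C_\epsilon M^\epsilon Y$ for every $\epsilon>0$. In particular, it absorbs powers of $\log M$. We set $\sigma_0=\min\{\sigma,1/2\}$.

Since $G\in H^\sigma$, the function

$$H(b)=\Big(\int\frac{|G(a)-G(b)|^2}{|a-b|^{D+2\sigma}}\,da\Big)^{1/2}$$

belongs to $L^2(\mathbb R^D)$. For every $b$ and $r>0$, the Cauchy-Schwarz inequality gives

$$r^{-D}\int_{|a-b|\le r}|G(a)-G(b)|\,da\le Cr^\sigma H(b).\tag{8}$$

Comparing both $G(a)$ and $G(b)$ with the mean of $G$ over the ball of radius $|a-b|$ about $a$, one obtains a pointwise inequality of the type used by Hajłasz [5]:

$$|G(a)-G(b)|\le C|a-b|^\sigma(H(a)+H(b)).\tag{9}$$

By (9) and (5),

$$R_N\le C\delta_N^\sigma W_N,\qquad W_N:=h\sum_{i,j}\big(H(Z_{ij})+H(z(t_{ij}))\big),\qquad \|W_N\|_{L^2(\Omega)}\le C.\tag{10}$$

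The first lemma says that one function cannot produce large quadrature errors on many grids. It adapts the divisor argument of [8] to partial sums.

**Lemma 4.1 (Quadrature errors on many grids).** *For $1/2<r<3/2$ and continuous $g\in H^r(I)$,*

$$\sum_{N\sim M}Q_N[g]^2\lesssim M^{-2r}\|g\|_{H^r(I)}^2.$$

**Proof:** Multiply $g$ by a smooth cutoff that is supported inside $I$ and equals one on $[-1/2,3/2]$. Expand the product as $\sum_kg_k\exp(2\pi\mathrm ikt/3)$.

For the $k$th exponential, the error in one step has modulus at most $Ch\min\{1,(k/N)^2\}$, since the quadrature is exact for linear functions. The errors of successive steps form a geometric progression with ratio $\exp(2\pi\mathrm ik/(3N))$. Hence

$$Q_N[g]\le C\sum_k|g_k|\,\frac{\min\{1,(k/N)^2\}}{1+\operatorname{dist}(k,3N\mathbb Z)}.$$

The terms with $|k|\le3N/2$ contribute at most

$$CN^{-2}\sum_{|k|\le 3N/2}|k||g_k|\le CN^{-1/2-r}\|g\|_{H^r},$$

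which is compatible with the assertion.

Write the other indices as $k=3lN+j$ with $l\ne0$ and $|j|\le3N/2$, so that $|k|\ge|l|N$. For $0<\epsilon<2r-1$, the square of their contribution is at most

$$C\sum_{l,j}\frac{(|l|N)^{\epsilon-2r}}{1+|j|}\ \cdot\ \sum_{l,j}\frac{(|l|N)^{2r-\epsilon}|g_{3lN+j}|^2}{1+|j|}.$$

The first sum is $\mathcal O(M^{\epsilon-2r}\log M)$. We add up the second sum over $N\sim M$. By the divisor bound, a given product $lN$ arises from at most $C_\epsilon(|l|N)^\epsilon$ pairs $(l,N)$. For each $j$ we thus obtain at most $C_\epsilon\|g\|^2_{H^r}/(1+|j|)$. Summation over $|j|\le3M$ completes the proof. □

We apply this estimate along the exact trajectories. For $\xi\in\mathbb R^D$, let $\Omega_\xi=\Omega\cap(\Omega-\xi)$.

**Lemma 4.2 (Quadrature errors along trajectories).** *Uniformly in $\xi$, one has*

$$\sum_{N\sim M}\int_\Omega E_N^2\lesssim M^{-2-2\sigma_0},\qquad \sum_{N\sim M}\int_{\Omega_\xi}|E_N(\zeta+\xi)-E_N(\zeta)|^2d\zeta\lesssim|\xi|M^{-1-2\sigma_0}.\tag{11}$$

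*Furthermore,*

$$\Big(\sum_{N\sim M}\int_\Omega Q_N[G\circ z]^2\Big)^{1/2}\lesssim M^{-\sigma}+M^{1/2-2\sigma}.\tag{12}$$

**Proof:** Take a Littlewood-Paley decomposition $G=\sum G_L$, $L=1,2,4,\dots$, so that $\|G_L\|_2\le CL^{-\sigma}$ and $\|\nabla G_L\|_2\le CL^{1-\sigma}$. We claim that

$$\|G_L\circ z\|_{L^2(\Omega;H^r(I))}\le CL^{r-\sigma},\qquad0\le r\le1.\tag{13}$$

For $r=0$ and $r=1$ this follows from (5) and the boundedness of $\partial_tz$. The other cases follow by interpolation.

Fix $0<r<\sigma_0$. By (13), $G\circ z\in L^2(\Omega;H^r(I))$. Almost everywhere we have

$$\partial_tF=G(z)\,\partial_tz,\qquad\partial_\zeta F=G(z)\,\partial_\zeta z.$$

The factors $\partial_tz$ and $\partial_\zeta z$ are bounded and Lipschitz in $t$. For the latter, note that $z(t,\cdot)-z(t',\cdot)$ has Lipschitz constant at most $C|t-t'|$. Multiplication by a Lipschitz function is bounded on $H^r(I)$, and so

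$$F\in L^2(\Omega;H^{1+r}(I)),\qquad\partial_\zeta F\in L^2(\Omega;H^r(I)).$$

It follows that $F(\cdot,\zeta+\xi)-F(\cdot,\zeta)$ has norm $\mathcal O(1)$ in $L^2(\Omega_\xi;H^{1+r})$ and norm $\mathcal O(|\xi|)$ in $L^2(\Omega_\xi;H^r)$. Its squared norm in $L^2(\Omega_\xi;H^{1/2+r})$ is therefore $\mathcal O(|\xi|)$. We apply Lemma 4.1 to $F$ with exponent $1+r$, and to this difference with exponent $1/2+r$. Since $Q_N$ is a seminorm and $r$ may be arbitrarily close to $\sigma_0$, we obtain (11).

For (12), we estimate the pieces $G_L$ separately. If $L\le M$, Lemma 4.1 and (13) with $r=1$ give a contribution $\lesssim M^{-1}L^{1-\sigma}\le M^{-\sigma}$. If $M<L\le M^2$, we take $r$ arbitrarily close to $1/2$ and obtain a contribution

$$\lesssim M^{-1/2}L^{1/2-\sigma}\le M^{-\sigma}+M^{1/2-2\sigma}.$$

There are $\mathcal O(\log M)$ pieces of these two kinds. The sum of the remaining ones has $L^2$ norm $\mathcal O(M^{-2\sigma})$. By (5), it contributes $\mathcal O(M^{1/2-2\sigma})$. □

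It remains to control $R_N$. The difficulty is that the two factors in (10) might be large for the same pairs $(N,\zeta)$. The second estimate in (11) limits this effect.

**Lemma 4.3 (Effect of the displacement).** *Let $\delta_*=M^{-3/2-\sigma_0}$ and $0<\gamma<1/4$. Then*

$$\int_\Omega\max_{N\sim M}R_N\lesssim\delta_*^\sigma\Big(M^{1/2-\gamma\sigma}+M^{1/4+\sigma_0/2+(2D+1)\gamma}+M^{1/2-\gamma(1-\sigma)}\Big).$$

**Proof:** Put $\delta_\pm=M^{\pm\gamma}\delta_*$. We distinguish two kinds of pairs $(N,\zeta)$.

*Small displacements, $\delta_N\le\delta_+$.* Let $\tilde G(a)$ be the mean of $G$ over the ball of radius $\delta_-$ about $a$. By (8), $|G-\tilde G|\le C\delta_-^\sigma H$. Hence replacing $G$ by $\tilde G$ changes $R_N$ by at most $C\delta_-^\sigma W_N$. By (10),

$$\int_\Omega\max_{N\sim M}W_N\le\Big(\sum_{N\sim M}\|W_N\|_{L^2(\Omega)}^2\Big)^{1/2}\le CM^{1/2}.$$

This accounts for the first term of the assertion.

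For $t\in[t_{ij},t_{ij}+\delta_+]$, both $Z_{ij}$ and $z(t_{ij})$ lie within $C\delta_+$ of $z(t)$. Using (8) with $b=z(t)$, we find

$$|\tilde G(Z_{ij})-\tilde G(z(t_{ij}))|\le C(\delta_+/\delta_-)^D\delta_+^\sigma H(z(t)).$$

For fixed $j$ these time intervals are disjoint, since $\delta_+<h$. Averaging over them and using the Cauchy-Schwarz inequality gives

$$h\sum_{i,j}|\tilde G(Z_{ij})-\tilde G(z(t_{ij}))|\le CM^{2D\gamma}\delta_+^\sigma(M\delta_+)^{-1/2}\|H\circ z\|_{L^2(I)}.$$

The right-hand side does not depend on $N$. By (5), its integral over $\Omega$ is bounded by a constant times the second term of the assertion.

*Large displacements, $\delta_N>\delta_+$.* Let $\ell$ run through the powers of two in $[M^{-2},M^{-1}]$. Let $\Pi_\ell$ denote averaging over the dyadic subcubes of $\Omega$ of side $\ell$, and define

$$p_{N,1/M}=\Pi_{1/M}E_N,\qquad p_{N,\ell}=|\Pi_\ell E_N-\Pi_{2\ell}E_N|\quad(\ell<1/M).$$

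The functions $E_N$ are uniformly Lipschitz in $\zeta$ and bounded by $C/M$. Moreover, for $\ell<1/M$, Jensen's inequality gives

$$\int_\Omega p_{N,\ell}^2\le C\ell^{-D}\int_{|\xi|_\infty\le2\ell}\int_{\Omega_\xi}|E_N(\zeta+\xi)-E_N(\zeta)|^2\,d\zeta\,d\xi.$$

Together with (11), these facts yield for all $\ell$

$$p_{N,\ell}\le C\ell,\qquad\sum_{N\sim M}\int_\Omega p_{N,\ell}^2\lesssim\ell M^{-1-2\sigma_0}.\tag{14}$$

By (6), $\delta_N\le C(M^{-2}+\sum_\ell p_{N,\ell})$. Since $\delta_+\ge M^{\gamma-2}$, the term $M^{-2}$ can be absorbed when $\delta_N>\delta_+$. In that case $\zeta$ belongs to at least one of the sets

$$S_{N,\ell}=\{\zeta\in\Omega:\delta_N\le C(\log M)\,p_{N,\ell}\}.$$

Using (10) and $\delta_N^\sigma\le\delta_+^{\sigma-1}\delta_N$, we obtain

$$R_N\lesssim\delta_+^{\sigma-1}\sum_\ell\mathbf 1_{S_{N,\ell}}\,p_{N,\ell}W_N.\tag{15}$$

Fix $\ell$. For a dyadic cube $K$ of side $\ell$ with center $\zeta_K$, let $B_K(t)$ be the ball of radius $C'\ell\log M$ about $z(t,\zeta_K)$, where $C'$ is a sufficiently large constant. Put

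$$\mu_K=\int_I\int_{B_K(t)}H(a)^2\,da\,dt.$$

For fixed $t$, the centers of these balls have mutual distances at least $\ell/C$. So each point lies in $\mathcal O((\log M)^D)$ of the balls, and $\sum_K\mu_K\lesssim1$.

Let $\zeta\in K\cap S_{N,\ell}$. By the first bound in (14), both $Z_{ij}(\zeta)$ and $z(t_{ij},\zeta)$ lie in $B_K(t)$ for all $t\in[t_{ij},t_{ij}+\ell/2]$. For fixed $j$ these intervals are disjoint. The Cauchy-Schwarz inequality and (5) therefore give

$$\int_{K\cap S_{N,\ell}}W_N^2\le\frac{Ch}{\ell}\sum_{i,j}\int_{t_{ij}}^{t_{ij}+\ell/2}\int_{B_K(t)}H(a)^2\,da\,dt\le\frac{C\mu_K}{M\ell}.$$

The last bound is independent of $N$, and $p_{N,\ell}$ is constant on $K$. We apply the Cauchy-Schwarz inequality first on each cube and then to the sum over the cubes:

$$\begin{aligned}\int_\Omega\max_{N\sim M}\mathbf 1_{S_{N,\ell}}p_{N,\ell}W_N&\le C\sum_K\Big(|K|\sum_{N\sim M}p_{N,\ell}(K)^2\Big)^{1/2}\Big(\frac{\mu_K}{M\ell}\Big)^{1/2}\\&\lesssim\big(\ell M^{-1-2\sigma_0}\big)^{1/2}(M\ell)^{-1/2}=M^{1/2}\delta_*.\end{aligned}$$

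There are $\mathcal O(\log M)$ values of $\ell$. By (15), the large displacements contribute $\lesssim\delta_+^{\sigma-1}M^{1/2}\delta_*$. This is the third term of the assertion. □

We can now prove the main result of this section.

**Theorem 4.4 (Convergence of both modes).** *Let the problem be of class $\sigma$, $0<\sigma<1$. Let the scheme have order at least two, and let the interpolation be as in Section 3. Then the following statements hold as $N=1/h\to\infty$.*

*(a) On every unit cube $\Omega$, one has $\|e_N\|_{L^2(\Omega)}=\mathcal O(h^\sigma)$.*

*(b) If $\sigma<1/2$, there is $\gamma_0>0$, depending only on $\sigma$ and $D$, such that $e_N=o(h^{\rho(\sigma)+\gamma_0})$ for almost all data.*

*(c) If $\sigma\ge1/2$, then for almost all data $e_N=o(h^\alpha)$ for every $\alpha<\sigma=\rho(\sigma)$.*

*In particular, both modes converge almost everywhere if $\sigma\ge\sigma^*$.*

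**Proof:** Since $\delta_N\le Ch$, (10) gives $R_N\le Ch^\sigma W_N$. Applying (9) within each step and using $\sum b_j=1$, we get

$$Q_N[G\circ z]\le Ch^\sigma\Big(W_N+\int_0^1H(z(t))\,dt\Big).$$

Now (a) follows from (7), (10) and (5).

Let $\sigma<1/2$. Then $M^{1/2}\delta_*^\sigma=M^{-\rho(\sigma)}$ and $1/4+\sigma_0/2<1/2$. For small $\gamma$, depending only on $\sigma$ and $D$, each term in Lemma 4.3 is thus smaller than $M^{-\rho(\sigma)}$ by a power of $M$. The same is true of $h$ and of the bound (12), because $\rho(\sigma)<2\sigma-1/2<\sigma$. By (7), there is $\gamma_0>0$ with

$$\int_\Omega\max_{N\sim M}e_N\le CM^{-\rho(\sigma)-2\gamma_0}.$$

Hence $\sum_MM^{\rho(\sigma)+\gamma_0}\max_{N\sim M}e_N$, taken over the large powers of two, is integrable on $\Omega$. Its terms tend to zero almost everywhere, which proves (b).

For $\sigma\ge1/2$ we have $\delta_*=M^{-2}$ and $M^{1/2-2\sigma}\le M^{-\sigma}$. Taking $\gamma$ arbitrarily small gives $\int_\Omega\max_{N\sim M}e_N\lesssim M^{-\sigma}$, and (c) follows in the same way. □

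The theorem makes no assumption on the geometry of the set where $f$ is not differentiable. For example, a bounded function of bounded variation lies locally in $H^\sigma$ for all $\sigma<1/2$. So if $f'$ is bounded and locally of bounded variation, every order below $1/2$ holds almost everywhere.

## 5 Lower bounds for the forward and reverse mode

In this section the scheme is any explicit Runge-Kutta scheme with $\sum b_j=1$. We take $m=1$, $u=0$ and $d=1$. The interpolation is then exact.

By Dirichlet's theorem on simultaneous approximation, there is an integer $k_0\ge1$ for which all $k_0c_j$ are so close to integers that

$$\beta:=\sum_jb_j\exp(2\pi\mathrm ik_0c_j)\ne0.$$

Let $\chi\in C_c^\infty(0,1/4)$ be a mollification of $8\cdot\mathbf 1_{[1/16,3/16)}$. Then $\sum_{k\in\mathbb Z}\chi(t+k/8)=8$. Consequently $\int\chi=1$, and $\int\chi(t)\exp(2\pi\mathrm iKt)\,dt=0$ for every nonzero multiple $K$ of 8.

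Let $|\theta|<1/4$ and $a\in\{1/4,1/2\}$, and let $N$ and $K$ be multiples of 8. For large $N$,

$$h\sum_{i,j}b_j\,\chi(\theta+t_{ij}-a)\,\mathrm e^{2\pi\mathrm iK(\theta+t_{ij})}=\begin{cases}\mathrm e^{2\pi\mathrm iK\theta}\sum_jb_j\mathrm e^{2\pi\mathrm ic_jK/N},&N\mid K,\\0,&\text{otherwise.}\end{cases}\tag{16}$$

To see this, extend the sum to all $i\in\mathbb Z$, which adds only zeros. Collecting the indices modulo $N/8$ replaces $\chi$ by 8 and leaves a complete geometric sum.

We use the sequence $M_{l+1}=2^{M_l}$, where $M_1$ is a sufficiently large power of two. We also use the following fact. If $\kappa_l\to\infty$ and $\phi\in\mathbb R$, then

$$\limsup_{l\to\infty}|\cos(\kappa_l\theta+\phi)|>0\quad\text{for almost every }\theta.\tag{17}$$

Indeed, by the Riemann-Lebesgue lemma, the mean of $\cos^2(\kappa_l\theta+\phi)$ over any set of finite positive measure tends to $1/2$.

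The first example is a lacunary series of classical type. It accounts for the term $\sigma$ in (1).

**Theorem 5.1 (Lower bound I).** *For every $\alpha>0$ there is a problem with $n=2$ such that*

$$\limsup_{N\to\infty}N^\alpha e_N^{\rm f}>0\qquad\text{and}\qquad\limsup_{N\to\infty}N^\alpha e_N^{\rm r}>0\tag{18}$$

*for almost all data in a nonempty open set. The problem is of class $\sigma$ for all $\sigma<\min\{\alpha,1\}$, and $f\in C^\nu$ for all integers $\nu<1+\alpha$.*

**Proof:** Let $y=(\tau,w)$, $\varphi=w$ and $f(y,u)=(1,B(\tau+u))$, where

$$B'(\theta)=\chi(\theta-1/4)\sum_lM_l^{-\alpha}\cos(2\pi k_0M_l\theta).$$

The $k$th derivative of the $l$th term is $\mathcal O(M_l^{k-\alpha})$. This gives the stated smoothness.

Suppose that $\theta=\tau^0+v$ lies in $(-1/4,1/4)$. The $w$-component of $\eta(1)$ and the $\tau$-component of $\lambda(0)$ both equal $\int B'=0$. Their discrete counterparts both equal $h\sum_{i,j}b_jB'(\theta+t_{ij})$. For $N=M_l$, formula (16) shows that this sum is

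$$M_l^{-\alpha}\operatorname{Re}\big(\beta\,\mathrm e^{2\pi\mathrm ik_0M_l\theta}\big)+\mathcal O(M_{l+1}^{-\alpha}).$$

The assertion follows from (17). □

Taking $\nu-1<\alpha<\nu$ shows that the hypothesis $f\in C^\nu$ in Theorems 4.1 and 5.1 of [16] does not by itself give order $\nu$. Those theorems have to be read together with the general smoothness assumption made in Section 2 of that paper.

The second example accounts for the quadratic term in (1). The case $\alpha=0$, in which convergence fails, is included.

**Theorem 5.2 (Lower bound II).** *Let $0<\sigma<1$, let $q\ge1$ be an integer, and let $0\le\alpha\le1$ satisfy*

$$\alpha>\sigma^2+\frac32\sigma-\frac12+\frac\sigma q.$$

*Then there is a problem of class $\sigma$ with $n=q+3$ states and one control such that (18) holds for almost all data in a nonempty open set.*

**Proof:** Let $y=(\tau,x,p,w)\in\mathbb R\times\mathbb R^q\times\mathbb R\times\mathbb R$, $\varphi=w$, and

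$$f(y,u)=\big(1,\ A(\tau),\ 0,\ \chi(\tau-1/2)B(x,p+u)\big).$$

We consider data with $|\tau^0|<1/4$. The function $A$ will displace the numerical trajectories, and $B$ will detect the displacement. Choose $0<\epsilon<1/2$ so small that

$$-\alpha-\frac{1-\epsilon}{2}+\sigma\Big(\frac32+\sigma+2\epsilon+\frac{1-\epsilon}{q}\Big)<0.\tag{19}$$

We use the lengths

$$\ell_l=M_l^{-3/2-\sigma-2\epsilon},\qquad r_l=\ell_lM_l^{-(1-\epsilon)/q},$$

and take $M_1$ so large that $12r_l<\ell_l$ for all $l$.

*Construction of $A$.* Let $\mathcal N_l$ be the set of multiples of 8 in $[M_l,(1+1/k_0)M_l)$. For $N\in\bigcup_l\mathcal N_l$, take vectors $g_N\in\mathbb C^q$ whose real and imaginary parts have independent standard Gaussian entries. Define $A=\sum_lA_l$ by

$$A_l(\tau)=\ell_l\,\chi(\tau-1/4)P_l(\tau),\qquad P_l(\tau)=\operatorname{Re}\sum_{N\in\mathcal N_l}g_N\mathrm e^{2\pi\mathrm ik_0N\tau}.$$

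We bound $P_l$ as in Salem and Zygmund [11]. Each of its components is a trigonometric polynomial of degree $\mathcal O(M_l)$, with Gaussian values of variance at most $M_l$. By Bernstein's inequality, its maximum modulus is at most twice the maximum over $\mathcal O(M_l)$ equidistant points. The probability that $\|P_l\|_\infty>M_l^{1/2+\epsilon}$ is therefore at most $CM_l\exp(-M_l^{2\epsilon}/C)$, which is summable in $l$. Using Bernstein's inequality again, we have almost surely

$$\|A_l^{(k)}\|_\infty=\mathcal O(M_l^{k-1-\sigma-\epsilon}),\qquad k=0,1,2.\tag{20}$$

Hence $A$ is Lipschitz. Interpolation gives $\|A_l'\|_{H^\sigma}=\mathcal O(M_l^{-\epsilon})$, so $A'\in H^\sigma$.

Since $\int A=0$, the exact solution satisfies $x(t)=x^0$ once $\tau\ge1/2$. For large $N$, every stage at which $\chi(\tau-1/2)\ne0$ has the $x$-component $x^0+X_N$, where

$$X_N=h\sum_{i,j}b_jA(\tau^0+t_{ij}).$$

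We evaluate this sum for $N\in\mathcal N_l$ by (16). The frequencies of $P_1,\dots,P_{l-1}$ are nonzero and smaller than $N$, so they contribute nothing. If $N'\in\mathcal N_l$, then $k_0-1<k_0N'/N<k_0+1$. Thus $N$ divides $k_0N'$ only for $N'=N$. The later terms are bounded by (20). Consequently,

$$X_N=\ell_l\,\xi_N+\mathcal O(M_{l+1}^{-1}),\qquad\xi_N=\operatorname{Re}\big(\beta g_N\mathrm e^{2\pi\mathrm ik_0N\tau^0}\big).\tag{21}$$

For fixed $\tau^0$, the $\xi_N$ are independent centered Gaussian vectors with covariance $|\beta|^2\,\mathrm{Id}$.

Fix also $x^0$, and choose a point of the lattice $\ell_l\mathbb Z^q$ nearest to it. The probability that $x^0+\ell_l\xi_N$ is within $r_l$ of this point is at least $(r_l/\ell_l)^q/C=M_l^{\epsilon-1}/C$. The probability that this happens for no $N\in\mathcal N_l$ is thus at most $\exp(-M_l^\epsilon/C)$.

By the Borel-Cantelli lemma and Fubini's theorem, we can fix a realization of the $g_N$ that satisfies (20) and has the following property. For almost every $(\tau^0,x^0)$ and all sufficiently large $l$, there is $N_l\in\mathcal N_l$ with

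$$\operatorname{dist}(x^0+X_{N_l},\ell_l\mathbb Z^q)\le2r_l,\qquad|X_{N_l}|\le C\ell_l.\tag{22}$$

Here we used that the remainder in (21) is eventually smaller than $r_l$.

*Construction of $B$.* Take a smooth $\psi:\mathbb R^q\to[0,1]$ that equals one for $|x|\le2$ and vanishes for $|x|\ge3$. Put

$$\psi_l(x)=\sum_{a\in\ell_l\mathbb Z^q}\psi\Big(\frac{x-a}{r_l}\Big),\qquad\tilde\psi_l(x)=\sum_{a\in\ell_l\mathbb Z^q}\psi\Big(\frac{x-a}{2r_l}\Big),\qquad\omega_l=\prod_{k<l}\Big(1-\frac{\tilde\psi_k}2\Big).$$

Define $B=\sum_lB_l$ by

$$B_l(x,\theta)=M_l^{-\alpha}\,r_l\,\omega_l(x)\psi_l(x)\sin(\theta/r_l).$$

The factors $\omega_l$ keep $B$ Lipschitz even for $\alpha=0$. If $x\in\operatorname{supp}\psi_l$, then $\omega_{l+1}(x)=\omega_l(x)/2$, and so $\sum_l\omega_l\mathbf 1_{\operatorname{supp}\psi_l}\le2$. Since $M_{l-1}=\log_2M_l$, the first and second derivatives of $\omega_l$ are $\mathcal O((\log M_l)^C)$. Hence

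$$|\nabla B_l|\le C\omega_l\mathbf 1_{\operatorname{supp}\psi_l}+Cr_l(\log M_l)^C.$$

The partial sums of $B$ are therefore uniformly Lipschitz. They converge uniformly to a bounded function.

On a fixed cube, $B_l$ is supported in a set of measure $\mathcal O(M_l^{\epsilon-1})$. Its first derivatives are $\mathcal O(M_l^{-\alpha})$, and its second derivatives are $\mathcal O(M_l^{-\alpha}/r_l)$. By interpolation, the $H^\sigma$ norm of $\nabla B_l$ on the cube is

$$\mathcal O\big(M_l^{-\alpha-(1-\epsilon)/2}\,r_l^{-\sigma}\big).$$

This is summable by (19). Thus the problem is of class $\sigma$.

*The error of AD.* Put $\theta=p^0+v$ and

$$\Gamma(x)=\partial_\theta B(x,\theta)=\sum_kM_k^{-\alpha}\omega_k(x)\psi_k(x)\cos(\theta/r_k).$$

Termwise differentiation is allowed because $\sum_k\omega_k\psi_k\le2$. Only the equation for $w$ involves $p$ or the control, and no component of $f$ depends on $w$. Hence the $w$-component of $\eta(1)$ and the $p$-component of $\lambda(0)$ both equal $\Gamma(x^0)$. By (16) with $K=0$, the corresponding components of $\dot y_N$ and $\bar y_0$ both equal $\Gamma(x^0+X_N)$ for large $N\in8\mathbb Z$. For these $N$ and almost all data, it follows that

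$$\min\{e_N^{\rm f},e_N^{\rm r}\}\ge|\Gamma(x^0+X_N)-\Gamma(x^0)|.\tag{23}$$

Consider the pairs $(\tau^0,x^0)$ in a bounded set. Those with $x^0\in\operatorname{supp}\tilde\psi_l$ have measure $\mathcal O(M_l^{\epsilon-1})$. Since $X_N$ does not depend on $x^0$, those with $x^0+X_N\in\operatorname{supp}\psi_k$ for some $N\in\mathcal N_l$ and some $k>l$ have measure $\mathcal O(M_lM_{l+1}^{\epsilon-1})$. Both bounds are summable. So almost every pair lies in only finitely many of these sets, and in particular $\omega_l(x^0)$ eventually equals a constant $\omega>0$.

For such a pair and large $l$, take $N=N_l$ from (22) and compare the two series in (23). The terms with $k>l$ vanish at both points. The terms with $k<l$ differ by $\mathcal O(\ell_l(\log M_l)^C)$ in total. For $k=l$, we have $\psi_l(x^0)=0$, $\psi_l(x^0+X_{N_l})=1$, and

$$\omega_l(x^0+X_{N_l})=\omega+\mathcal O(\ell_l(\log M_l)^C).$$

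Since $\alpha\le1$ and $\ell_l\le M_l^{-3/2}$, we arrive at

$$\Gamma(x^0+X_{N_l})-\Gamma(x^0)=M_l^{-\alpha}\big(\omega\cos(\theta/r_l)+o(1)\big).$$

Together with (17) and (23), this proves (18). □

For $q=1$, the theorem gives a system with four states on which AD fails to converge, for any $\sigma<(\sqrt{33}-5)/4=0.186\ldots$ Letting $q$ grow closes the gap to Section 4.

**Theorem 5.3 (Sharp threshold and order).** *Fix an explicit scheme of order at least two, an interpolation as in Section 3, and $0<\sigma<1$. For either mode of AD on uniform grids, the following statements hold.*

*(a) The mode converges almost everywhere for all problems of class $\sigma$, in all dimensions, if and only if $\sigma\ge(\sqrt{17}-3)/4$.*

*(b) In that case, $\rho(\sigma)$ is the supremum of the numbers $\alpha$ such that the error is $\mathcal O(h^\alpha)$ almost everywhere for all these problems.*

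**Proof:** The positive statements are contained in Theorem 4.4. If $\sigma<\sigma^*$, Theorem 5.2 applies with $\alpha=0$ and large $q$.

Now let $\sigma\ge\sigma^*$ and $\alpha>\rho(\sigma)$. Choose $\alpha'$ strictly between $\rho(\sigma)$ and $\min\{\alpha,1\}$. If $\sigma<1/2$, apply Theorem 5.2 with exponent $\alpha'$ and large $q$. If $\sigma\ge1/2$, apply Theorem 5.1 with exponent $\alpha'$. In both cases the error fails to be $\mathcal O(h^\alpha)$ on a set of positive measure. □

## 6 Conclusion

We have determined how far the convergence results of [16] extend to Lipschitz right-hand sides whose Jacobian lies locally in $H^\sigma$, $0<\sigma<1$. For schemes and interpolations of order at least two on uniform grids, almost everywhere convergence holds in all dimensions exactly when $\sigma\ge(\sqrt{17}-3)/4$. Raising the order of the scheme improves neither this threshold nor the exponent (1).

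The failure below the threshold is not caused by the treatment of kinks in an AD tool. For almost all data, $f$ is differentiable at every stage, the computed derivatives are exact for the discrete problem, and the states converge. The usual test of repeatedly halving the step size does not reveal the failure either. By Theorem 4.4(a), the series $\sum_k(2^{k\alpha}e_{2^kN_0})^2$ is locally integrable for $\alpha<\sigma$. Along such a sequence of grids, one therefore has every order below $\sigma$ almost everywhere.

Two questions remain open. The examples apply to first-order schemes, but the proof of Theorem 4.4 uses order two, so the threshold for Euler's method is not determined. Furthermore, for $\sigma^*\le\sigma<1/2$, Theorem 4.4(b) shows that the order in each fixed dimension is somewhat larger than $\rho(\sigma)$, and we have not determined its exact value.

## References

1. J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," Math. Program., vol. 188, pp. 19–51, 2021.
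2. J. Bourgain, "Almost sure convergence and bounded entropy," Israel J. Math., vol. 63, pp. 79–97, 1988.
3. E. Dimou and A. Seeger, "On pointwise convergence of Schrödinger means," Mathematika, vol. 66, pp. 356–372, 2020.
4. W. Hager, "Runge-Kutta methods in optimal control and the transformed adjoint system," Numer. Math., vol. 87, pp. 247–282, 2000.
5. P. Hajłasz, "Sobolev spaces on an arbitrary metric space," Potential Anal., vol. 5, pp. 403–415, 1996.
6. B. Jessen, "On the approximation of Lebesgue integrals by Riemann sums," Ann. of Math., vol. 35, pp. 248–251, 1934.
7. W. Lee, H. Yu, X. Rival, and H. Yang, "On correctness of automatic differentiation for non-differentiable functions," arXiv:2006.06903, 2020.
8. J. Marcinkiewicz and R. Salem, "Sur les sommes riemanniennes," Compositio Math., vol. 7, pp. 376–389, 1940.
9. S. Marx and E. Pauwels, "Path differentiability of ODE flows," J. Differential Equations, vol. 338, pp. 321–351, 2022.
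10. W. Rudin, "An arithmetic property of Riemann sums," Proc. Amer. Math. Soc., vol. 15, pp. 321–324, 1964.
11. R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," Acta Math., vol. 91, pp. 245–301, 1954.
12. A. Sandu, "On the properties of Runge-Kutta discrete adjoints," in *Computational Science – ICCS 2006*, Lecture Notes in Comput. Sci. 3994, Springer, 2006, pp. 550–557.
13. J.M. Sanz-Serna, "Symplectic Runge-Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more," SIAM Rev., vol. 58, pp. 3–33, 2016.
14. E.M. Stein, "On limits of sequences of operators," Ann. of Math., vol. 74, pp. 140–170, 1961.
15. D.E. Stewart and M. Anitescu, "Optimal control of systems with discontinuous differential equations," Numer. Math., vol. 114, pp. 653–695, 2010.
16. A. Walther, "Automatic differentiation of explicit Runge-Kutta methods for optimal control," Comput. Optim. Appl., vol. 36, pp. 83–108, 2007.
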